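# Efficient Multiple Testing of Large Sparse Gaussian Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Large correlation matrices are often regularised by testing each sample correlation against a critical value that allows for multiplicity. This paper asks how powerful a multiple test of correlations can be, given $T$ independent Gaussian observations on $N$ variables. Suppose the correlation matrix has eigenvalues bounded away from zero and infinity, and on average $O(\min(N,T)/\ln^{10}N)$ non-zero entries per row. We derive an asymptotic power envelope that holds for all but a vanishing fraction of the pairs. Relative to it, the pairwise test has efficiency $1/(\omega_{ii}\omega_{jj})$, where $\omega_{ii}$ is a diagonal entry of the inverse correlation matrix.

We then construct a randomised polynomial-time procedure that controls the expected number of false discoveries in finite samples, for every Gaussian covariance matrix. Versions of it control the family-wise error rate and the false discovery rate. The procedure attains the envelope when the number of weak non-zero correlations is at most $N^{o(1)}$ times the tolerated number of false discoveries. We show that some such restriction is necessary.

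**JEL classification:** C12, C55.
**Keywords:** Multiple testing, sparse correlation matrices, power envelope, support recovery.

## 1 Introduction

Deciding which of many variables are correlated is a first step in estimating large covariance matrices and in constructing economic, financial and biological networks. The usual approach judges each pair by its own sample covariance or correlation. Examples are the thresholding estimators of Bickel and Levina (2008), El Karoui (2008) and Cai and Liu (2011), and the tests of Drton and Perlman (2007), Cai and Liu (2016) and Luger (2024). Bailey, Pesaran and Smith (2019, BPS) connect the two literatures. Their multiple testing (MT) estimator retains the sample correlation $\hat\rho_{ij}$ when

$$
\sqrt T|\hat\rho_{ij}|>c_p(N)=\Phi^{-1}\Big(1-\frac{p}{2f(N)}\Big),\tag{1}
$$

where $p$ is a nominal size and $f(N)$ is a multiplicity factor such as $N-1$ or $N(N-1)/2$.

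These contributions leave open whether more correlations could be found at the same error rate. Cai and Zhou (2012) prove that thresholding attains the minimax rate of estimation, but their least favourable matrices have small off-diagonal entries. We show that once the matrix has appreciable structure, pairwise testing is inefficient.

The reason is simple. If units $i$ and $k$ are correlated and $\rho_{kj}=0$, then $\hat\rho_{kj}$ reveals part of the sampling error in $\hat\rho_{ij}$. Most restrictions of this kind hold in a sparse matrix. However, none is known to hold, and a test that imposes a false one selects the wrong pair.

We obtain three results for independent Gaussian observations. Those on power concern sparse, well-conditioned matrices and all but a vanishing fraction of the pairs. Write $\omega_{ij}$ for the entries of the inverse correlation matrix.

1. The power of MT against $\rho_{ij}=\rho$ is asymptotically $\Phi(\sqrt T|\rho|-c_p(N))$. The power envelope is the same expression with $T$ replaced by $\omega_{ii}\omega_{jj}T$.
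2. A procedure can use the other correlations and still control its errors in finite samples, whatever the covariance matrix. The device is a rotation of the sample that erases one sample correlation at a time.
3. This procedure attains the envelope provided weak correlations are not too numerous. When they are, a second threshold appears, and an example shows that it is unavoidable.

The gain can be large. For a banded version of the autoregressive design of BPS, MT asymptotically needs about 8.5 times as many observations.

Several ingredients have precedents. Anderson (1973) and Chaudhuri, Drton and Richardson (2007) use *known* restrictions to improve covariance estimates for fixed $N$. The closest earlier work concerns sparse *means*. Hall and Jin (2010) showed that transforming the data by the inverse covariance matrix improves detection; see also Cohen, Sackrowitz and Xu (2009), Cai, Liu and Xia (2014) and Jin, Zhang and Zhang (2014). Our score is a matrix analogue of that transformation.

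Ordering or weighting tests by independent information appears in Kropf and Läuter (2002), Genovese, Roeder and Wasserman (2006) and Bourgon, Gentleman and Huber (2010). Fithian and Lei (2022) calibrate a data-dependent share of an error budget under each null, by conditioning on a sufficient statistic. The null $\rho_{ij}=0$ defines a curved exponential family, and we use erasure in place of conditioning. Erasure is related to rotation tests (Langsrud, 2005) and data thinning (Neufeld et al., 2024). We are not aware of an earlier power envelope for testing correlations around a general sparse matrix, or of a procedure that attains one.

Section 2 derives the envelope. Section 3 presents the procedure and its properties, and Section 4 concludes. Technical lemmas are in Appendix A and the main proofs in Appendix B.

**Notation.** Let $n=N(N-1)/2$ and $\ell=\ln N$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, the entrywise product is $\circ$, and $\langle A,B\rangle=\operatorname{tr}(A'B)$. The $i$th unit vector is $e_i$. Limits are taken as $N\to\infty$, and $C$ is a constant that may change from line to line.

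## 2 Multiple testing of correlations: a power envelope

Let $x_t\sim IIDN(0,\Sigma)$, $t=1,\dots,T$, where $\Sigma$ has positive diagonal entries and correlation matrix $R=(\rho_{ij})$. Intercepts and fixed common regressors can be removed exactly by an orthogonal transformation, which reduces $T$ by their number.

A *procedure* is a rule, possibly randomised, that selects a set $\hat S$ of pairs $i<j$. Let $V$ be the number of selected pairs with $\rho_{ij}=0$. Each test in (1) has nominal size $p/f(N)$, which corresponds to the requirement

$$
E(V)\le \frac{pn}{f(N)}.\tag{2}
$$

We also consider the family-wise error rate, $\mathrm{FWER}=\Pr(V\ge1)$, and the false discovery rate, $\mathrm{FDR}=E[V/\max(|\hat S|,1)]$.

**Assumption 1.** $p\in(0,1)$ is fixed, and $f=f(N)$ satisfies $N^\delta\le f\le N^{2+o(1)}$ for a fixed $\delta>0$.

**Assumption 2.** For a fixed $K$, the eigenvalues of $R$ lie in $[1/K,K]$, and the number $s$ of pairs with $\rho_{ij}\neq0$ satisfies
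$$(s+N)\,\ell^{10}\le KN\min(N,T).$$

Assumption 2 restricts only the total number of non-zero entries, and allows $N$ to be much larger than $T$. It implies $T\ge\ell^{10}/K$ and $s=o(n)$.

Let $\mathcal H$ be the set of pairs at which $R$ is zero. For $(i,j)\in\mathcal H$, consider the alternative

$$
R_{ij}(\rho)=R+\rho\,(e_ie_j'+e_je_i'),
$$

where $\rho$ ranges over the values for which this matrix is positive definite. The *power* $\pi_{ij}(\rho)$ is the probability that $(i,j)$ is selected under this alternative.

We say that $a_{ij}(\rho)\le b_{ij}(\rho)+o(1)$ *for almost all pairs* if

$$
n^{-1}\sum_{(i,j)\in\mathcal H}\sup_\rho\,\max\{a_{ij}(\rho)-b_{ij}(\rho),0\}\to0 .
$$

For bounded quantities, this means that the inequality holds uniformly in $\rho$ outside a set of $o(n)$ pairs. Equality for almost all pairs is defined by the two inequalities.

By Lemma 2, the power of MT is

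$$
\Phi\big(\sqrt T|\rho|-c_p(N)\big)+o(1),\tag{3}
$$

whatever $R$ may be. Write $R^{-1}=\Omega=(\omega_{ij})$ and

$$
\gamma_{ij}=\omega_{ii}\omega_{jj}+\omega_{ij}^2\in[1,2K^2].
$$

Here $\omega_{ii}$ is the variance inflation factor of unit $i$. The term $\omega_{ij}^2$ is negligible for almost all pairs, since $\sum_{i,j}\omega_{ij}^2\le K^2N$.

**Theorem 1 (Power envelope).** *Suppose Assumptions 1 and 2 hold.*

*(a) Every procedure that satisfies (2) at $R$ has, for almost all pairs,*

$$
\pi_{ij}(\rho)\le\Phi\big(\sqrt{T\gamma_{ij}}\,|\rho|-c_p(N)\big)+o(1).\tag{4}
$$

*(b) Suppose instead that $\mathrm{FWER}\le p$ at every covariance matrix and $f=n$, or that $\mathrm{FDR}\le p$ at every covariance matrix and $f=n/s$. Then (4) holds with $p$ added to its right side.*

**Remark 1.** The bound applies even to procedures designed with knowledge of $R$. Exceptional pairs must be allowed, because a procedure can spend much of its error budget on a small set chosen in advance. The extra $p$ in (b) allows for procedures that select every pair with probability $p$.

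## 3 A ranked multiple testing (R-MT) approach

We continue to test each pair by its own sample correlation. The remaining correlations determine only the size at which that test is run.

### 3.1 The procedure

Let $T_0=\max\{2,\lceil T/\ell^2\rceil\}$, $T_1=T-T_0$ and $T_2=T-2T_0$, and suppose $T_2\ge1$. The first $T_0$ observations form a pilot sample. The others form the $T_1\times N$ matrix $Y$.

**Step 1 (Scores).** From the pilot sample compute the following.

- $\tilde R$ is the sample correlation matrix, with off-diagonal entries of absolute value at most $3\sqrt{\ell/T_0}$ set to zero.
- $M$ is the zero-one matrix that marks those entries.
- $A=(a_1,\dots,a_N)$ is the inverse of $\tilde R$ after its eigenvalues below $1/\ell$ have been raised to $1/\ell$.
- $\Gamma$ is the diagonal matrix of reciprocal sample standard deviations.

Put $G_{kl}=\Gamma[M\circ(a_ka_l'-e_ke_l')]\Gamma$. For any $T_2\times N$ matrix $Z$ with rows $z_t'$, define

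$$
W_{kl}(Z)=\frac{\sum_t z_t'G_{kl}z_t}{\big[T_2\ell^{-2}+\sum_t(z_t'G_{kl}z_t)^2\big]^{1/2}},
\qquad
\operatorname{rk}_{ij}(Z)=\#\{k<l:|W_{kl}(Z)|\ge|W_{ij}(Z)|\}.
$$

**Step 2 (Erasure).** For each pair $(i,j)$, let $X$ consist of columns $i$ and $j$ of $Y$. Give each of these columns a new, independent, uniformly distributed direction in $\mathbb R^{T_1}$, keeping its length. Let $X^*$ consist of the first $T_2$ rows of the result.

If $X'X-X^{*\prime}X^*$ is positive semidefinite, choose a $T_2\times T_1$ matrix $Q$, as a measurable function of $(X,X^*)$, such that

$$
QQ'=I_{T_2},\qquad QX=X^* .\tag{5}
$$

Lemma 4 shows that this is possible. Set $\hat k_{ij}=\operatorname{rk}_{ij}(QY)$. If the condition fails, set $\hat k_{ij}=\infty$.

**Step 3 (Testing).** Let $\hat p_{ij}$ be the exact two-sided p-value of the sample correlation of columns $i$ and $j$ of $Y$. With $h_n=\sum_{k\le n}1/k$, select $(i,j)$ if

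$$
\hat p_{ij}\le\frac{p}{2f}\Big(1+\frac{n}{h_n\hat k_{ij}}\Big).\tag{6}
$$

**FDR version.** Let $J=1+\lfloor\log_2n\rfloor$. For $b=0,\dots,J-1$, let $\hat S_b$ be the set selected by (6) with $f=Jn/2^b$, using the same ranks throughout. Report $\hat S_b$ for the largest $b$ such that $|\hat S_b|\ge2^b$, or the empty set if there is none. The factor $J$ plays the role of the logarithmic correction of Benjamini and Yekutieli (2001).

To see why the ranks are useful, consider the two hypotheses in turn. If $\rho_{ij}=0$, then $QY$ behaves like a fresh sample, independent of $\hat p_{ij}$. If $\rho_{ij}=\rho\ne0$, erasure leaves a trace: it changes the covariance of other units $k$ and $l$ by about $-\rho(\rho_{ik}\rho_{jl}+\rho_{jk}\rho_{il})$. The score $W_{ij}$ detects this trace and moves the pair up the ranking.

### 3.2 Theoretical properties of R-MT

**Theorem 2 (Finite-sample error control).** *For every Gaussian covariance matrix with positive diagonal, every $f>0$, and all $N,T$ with $T_2\ge1$, R-MT satisfies (2). In particular, $\mathrm{FWER}\le p$ when $f=n$. The FDR version has $\mathrm{FDR}\le p$. These statements remain true if the $W_{kl}$ are replaced by any functions of $Z$ and the pilot sample.*

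Call a correlation *weak* if $0<|\rho_{kl}|<\ell^2/\sqrt T$, and let $s_w$ be the number of weak pairs of $R$. Define

$$
f_w=\max\Big\{1,\frac{f\,(s_w+1)}{n}\Big\},\qquad c_w=\sqrt{2\ln f_w+24\ln\ell}.
$$

**Theorem 3 (Power).** *Suppose Assumption 1 holds and $T\ge\ell^{10}/K$.*

*(a) Uniformly over all Gaussian covariance matrices and all pairs, R-MT selects $(i,j)$ with probability at least $\Phi(\sqrt T|\rho_{ij}|-c_p(N))-o(1)$.*

*(b) Under Assumption 2, for almost all pairs,*

$$
\pi_{ij}(\rho)\ge\Phi\big(\sqrt{T\gamma_{ij}}\,|\rho|-c_p(N)\big)-\Phi\big(c_w-\sqrt T|\rho|\big)-o(1).\tag{7}
$$

*If in addition $f_w=N^{o(1)}$, then R-MT attains the envelope: for almost all pairs,*

$$
\pi_{ij}(\rho)=\Phi\big(\sqrt{T\gamma_{ij}}\,|\rho|-c_p(N)\big)+o(1).\tag{8}
$$

*(c) Under Assumption 2, if $2\le s\le N^{2-\delta}$ and $s_w\le s/2$, the FDR version has, for almost all pairs,*
$$\pi_{ij}(\rho)\ge\Phi\big(\sqrt{T\gamma_{ij}}\,|\rho|-\sqrt{2\ln(n/s)}\big)-o(1).$$

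For $f=N-1$, the condition $f_w=N^{o(1)}$ allows $N^{o(1)}$ weak correlations per row on average. For $f=n$, it allows $N^{o(1)}$ in total. Part (c) matches Theorem 1(b) apart from the additive $p$.

By (7), the power tends to one for almost all pairs when, for a fixed $\epsilon>0$,

$$
T\rho^2\ge(2+\epsilon)\ln\max\{f^{1/\gamma_{ij}},\,f_w\}.
$$

The effective multiplicity factor is therefore $\max\{f^{1/\gamma_{ij}},f_w\}$, in place of $f$. Theorem 1 shows that the first term cannot be improved. The next result shows that the second cannot in general be removed.

**Theorem 4 (The cost of weak correlations).** *Fix $a,\vartheta\in(0,1)$ and put $k=\lfloor N^\vartheta\rfloor$. Let $N$ be even, $T\ge\ell^{10}$ and $0<T\rho^2=O(\ell)$. Suppose Assumption 1 holds and $fk/n\ge N^\delta$.*

*For any procedure that satisfies (2) at every covariance matrix, there is an $R$ satisfying Assumption 2, with $s_w=3k$ and $\gamma_{ij}=(1-a^2)^{-2}+o(1)$ for almost all pairs, such that*

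$$
n^{-1}\sum_{(i,j)\in\mathcal H}\pi_{ij}(\rho)\le\Phi\big(\sqrt T|\rho|-c_w\big)+o(1).
$$

### 3.3 Relative efficiency and support recovery

By (3) and (8), the efficiency of MT, measured by the ratio of sample sizes, is $1/\gamma_{ij}$.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold and $f_w=N^{o(1)}$. Then $\gamma_{ij}=1+o(1)$ for almost all pairs if and only if $\|R-I_N\|_F^2/N\to0$. If this ratio is bounded away from zero, then for a non-vanishing fraction of the pairs there is an alternative at which the power of MT tends to zero and that of R-MT tends to one.*

Under these assumptions, then, pairwise testing is efficient only when the identity matrix already estimates $R$ consistently in the normalised Frobenius norm.

The next result allows many new correlations at once.

**Corollary 2.** *Suppose Assumptions 1 and 2 hold, $1\le k\le N$, $T\rho^2=O(\ell)$ and $f(s_w+k)/n\le N^{o(1)}$. Draw a set of $k$ pairs from $\mathcal H$, uniformly among the sets in which no unit appears more than $\ell$ times, and give these pairs correlation $\rho$. The expected fraction of them recovered by R-MT is*

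$$
n^{-1}\sum_{(i,j)\in\mathcal H}\Phi\big(\sqrt{T\gamma_{ij}}\,|\rho|-c_p(N)\big)+o(1).
$$

*No procedure that satisfies (2) at every covariance matrix exceeds this by more than $o(1)$.*

**Example.** Monte Carlo design C in the supplement to the working paper version of BPS has $\rho_{ij}=\phi^{|i-j|}$, with $\phi=0.7$. Set the entries with $|i-j|>\ell$ to zero, which changes the matrix by $o(1)$ in spectral norm. Take $f=N-1$ and $T\ge\ell^{11}$. Then Assumption 2 holds, $f_w=O(\ell)$, and for almost all pairs

$$
\gamma_{ij}\to\Big(\frac{1+\phi^2}{1-\phi^2}\Big)^2\approx8.54 .
$$

The asymptotic efficiency of MT against an added correlation is about 12 per cent.

## 4 Concluding remarks

The zeros of a sparse Gaussian correlation matrix carry information about its other entries. Under the conditions of (8), all of this information can be used for almost every pair. If sparsity fails, error control is unaffected.

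Two limitations should be noted. First, Theorems 2 and 3 use Gaussianity and serial independence. Theorem 1 extends to the multivariate $t$ observations considered by BPS, since these can be simulated from Gaussian ones, but we have not proved attainment in that case. Second, the power results are asymptotic. The procedure recomputes all scores for each pair, which takes polynomial time but is costly, and we have not studied its small sample performance.

## Appendix A Technical lemmas

Lemmas 1, 2(b) and 4(a) are finite-sample results. Elsewhere $T\ge\ell^{10}/K$. The selection probabilities of R-MT do not depend on the scales of the variables, so in power calculations we take unit variances. Remainder terms are uniform over the pairs and the values of $\rho$ under consideration. Write $r_i$ and $\omega_i$ for the columns of $R$ and $\Omega$, and put

$$G^0_{kl}=\omega_k\omega_l'-e_ke_l'.$$

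### A.1 Statement of technical lemmas

**Lemma 1.** *Let $y_1,\dots,y_L$ be $IIDN(0,\Sigma)$, and let $\xi_t=y_t'Gy_t$ have mean $m=\langle G,\Sigma\rangle$ and variance $\sigma^2$. Then $\sigma^2=2\operatorname{tr}[(G_s\Sigma)^2]$, where $G_s=(G+G')/2$, and $E\xi_t^4\le120(E\xi_t^2)^2$.*

*If $\sigma>0$, the variable $Z=\sum_t(\xi_t-m)/(\sigma\sqrt L)$ satisfies*

$$
\sup_z|\Pr(Z\le z)-\Phi(z)|\le\frac{C}{\sqrt L},\qquad
\Pr(|Z|\ge z)\le2\exp\Big\{-\frac{z^2}{2(1+z\sqrt{2/L})}\Big\}\quad(z\ge0).
$$

*Also, $\Pr\{L^{-1}\sum_t\xi_t^2<(1-\epsilon)\sigma^2\}\le\exp(-\epsilon^2L/240)$ for $0<\epsilon<1$.*

**Lemma 2.** *Consider a Gaussian sample of size $L$ with unit variances.*

*(a) If $\ell=o(L)$, then with probability $1-O(N^{-1})$ all sample variances and correlations are within $C\sqrt{\ell/L}$ of their population values.*

*(b) If $\rho_{ij}=0$, then $\Pr(\sqrt L|\hat\rho_{ij}|\ge z)\le2\exp(-z^2/2)$ for $z\ge0$.*

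*(c) If $\ell=o(L)$ and $L\rho_{ij}^2=O(\ell)$, then $\sqrt L(\hat\rho_{ij}-\rho_{ij})\to_dN(0,1)$.*

**Lemma 3.** *Let $\Sigma_0$ be positive definite and $\Sigma_1=\Sigma_0+\rho(uv'+vu')$. Suppose that $u'\Sigma_0^{-1}u$ and $v'\Sigma_0^{-1}v$ are bounded and $T\rho^2=O(\ell)$. Put*

$$\mathcal I=T\rho^2\big[(u'\Sigma_0^{-1}u)(v'\Sigma_0^{-1}v)+(u'\Sigma_0^{-1}v)^2\big].$$

*Then, uniformly over $x>0$ and events $\mathcal A$ determined by the sample and independent randomisation,*

$$
\Pr\nolimits_{\Sigma_1}(\mathcal A)\le\Phi\big(\sqrt{\mathcal I}-\sqrt{2x}\big)+\exp(x)\Pr\nolimits_{\Sigma_0}(\mathcal A)+o(1).
$$

**Lemma 4 (Erasure).** *A matrix $Q$ satisfying (5) exists whenever the condition in Step 2 holds. If $|\rho_{ij}|<1$, there is a random matrix $Y^\dagger$, equal to $QY$ on that event, with the following properties. Here $\hat\rho_{ij}$ is computed from $Y$.*

*(a) If $\rho_{ij}=0$, the rows of $Y^\dagger$ are $IIDN(0,\Sigma)$, and $Y^\dagger$ is independent of $\hat\rho_{ij}$.*

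*(b) Suppose $\Sigma=R_{ij}(\rho)$, where $R$ satisfies Assumption 2 and $T\rho^2=O(\ell)$. Then the condition in Step 2 holds with probability $1-o(1)$. Moreover, $(\hat\rho_{ij},Y^\dagger)$ is within $o(1)$ in total variation of $(\hat\rho_{ij},Y^\circ)$, where $Y^\circ$ is independent of $\hat\rho_{ij}$ and has $IIDN(0,R+\Delta)$ rows, with*

$$
\big\|\Delta-\rho\,(e_ie_j'+e_je_i'-r_ir_j'-r_jr_i')\big\|_F\le C\rho^2.\tag{A.1}
$$

**Lemma 5.** *Suppose Assumption 2 holds and the pilot sample has covariance matrix $R$. With probability $1-O(N^{-1})$,*

$$
\sum_{k,l}\|G_{kl}-G^0_{kl}\|_F^2\le CN^2\ell^{-5},\tag{A.2}
$$

*and, for every symmetric matrix $\Delta$,*

$$
\sum_{k,l}\langle G_{kl},R+\Delta\rangle^2\le C\ell^4\big(s_w\ell^3/T+\|\Delta\|_F^2\big).\tag{A.3}
$$

**Lemma 6.** *Fix a pilot sample for which (A.3) holds. Let $Y^\circ$ have $T_2$ rows that are $IIDN(0,R+\Delta)$, with $T\|\Delta\|_F^2=O(\ell)$. With probability $1-o(1)$, for all $i<j$,*

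$$
\operatorname{rk}_{ij}(Y^\circ)\le C\ell^{10}\big[n\exp\{-W_{ij}(Y^\circ)^2/2\}+s_w+1\big].
$$

### A.2 Proofs of lemmas

**Proof of Lemma 1.** Diagonalising $\Sigma^{1/2}G_s\Sigma^{1/2}$ gives $\xi_t-m=\sum_k\lambda_k(\zeta_k^2-1)$, with independent standard normal $\zeta_k$. Hence $\sigma^2=2\sum_k\lambda_k^2$, and

$$E(\xi_t-m)^4=3\sigma^4+48\sum_k\lambda_k^4\le15\sigma^4 .$$

It follows that $E\xi_t^4\le8(15\sigma^4+m^4)\le120(E\xi_t^2)^2$, and the Berry–Esseen theorem gives the normal approximation.

For $|u|<1/(\sqrt2\sigma)$, the chi-squared moment generating function gives

$$\ln E\exp\{u(\xi_t-m)\}\le\frac{\sigma^2u^2}{2(1-\sqrt2\sigma|u|)},$$

which yields the tail bound.

Finally, $\exp(-y)\le1-y+y^2/2$ for $y\ge0$. Chernoff's bound therefore gives

$$\Pr\Big\{L^{-1}\sum_t\xi_t^2\le E\xi_t^2-d\Big\}\le\exp\{-Ld^2/(2E\xi_t^4)\}.$$

Take $d=\epsilon E\xi_t^2$ and use $E\xi_t^2\ge\sigma^2$. ∎

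**Proof of Lemma 2.** For (a), apply Lemma 1 with $z=3\sqrt\ell$ to each product $y_{it}y_{jt}$, whose variance is at most 2. Take a union bound and divide by the sample standard deviations.

Under the null in (b), $\hat\rho_{ij}$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^L$. Its odd moments vanish, and

$$E(\sqrt L\hat\rho_{ij})^{2k}=\frac{(2k-1)!!\,L^k}{L(L+2)\cdots(L+2k-2)}\le(2k-1)!! .$$

The moment generating function of $\sqrt L\hat\rho_{ij}$ is thus at most the standard normal one, which proves (b).

For (c), $\sqrt L\hat\rho_{ij}$ differs from $L^{-1/2}\sum_ty_{it}y_{jt}$ by $O_p(\sqrt{\ell/L})$. The latter has mean $\sqrt L\rho_{ij}$ and variance $1+\rho_{ij}^2\to1$, so Lemma 1 applies. ∎

**Proof of Lemma 3.** The case $\mathcal I=0$ is trivial. Otherwise, $\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}$ has at most two non-zero eigenvalues,

$$
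\lambda_\pm=\rho\Big[u'\Sigma_0^{-1}v\pm\sqrt{(u'\Sigma_0^{-1}u)(v'\Sigma_0^{-1}v)}\Big],\qquad\lambda_+^2+\lambda_-^2=2\mathcal I/T .
$$

Under $\Sigma_1$, the log likelihood ratio is

$$\Lambda=\tfrac12\sum_t\sum_\pm\big[\lambda_\pm\zeta_{t\pm}^2-\ln(1+\lambda_\pm)\big],$$

with independent standard normal $\zeta_{t\pm}$. It has variance $\mathcal I$ and mean $\tfrac12\mathcal I[1+O(|\rho|)]$. Since $\sqrt{\mathcal I}|\rho|=O(\ell/\sqrt T)\to0$, Lemma 1 gives

$$
\Pr\nolimits_{\Sigma_1}(\Lambda>x)=\Phi\big(\tfrac12\sqrt{\mathcal I}-x/\sqrt{\mathcal I}\big)+o(1)\le\Phi\big(\sqrt{\mathcal I}-\sqrt{2x}\big)+o(1).
$$

The inequality uses $\tfrac12\sqrt{\mathcal I}+x/\sqrt{\mathcal I}\ge\sqrt{2x}$. It remains to note that $\Pr_{\Sigma_1}(\mathcal A,\Lambda\le x)\le\exp(x)\Pr_{\Sigma_0}(\mathcal A)$. ∎

**Proof of Lemma 4.** Suppose the condition in Step 2 holds. Since $T_0\ge2$, there is a $T_0\times2$ matrix $F$ with $F'F=X'X-X^{*\prime}X^*$. Stacking $X^*$ on $F$ gives a matrix with the same Gram matrix as $X$. It therefore equals $OX$ for an orthogonal $O$, which can be obtained by Gram–Schmidt orthogonalisation. The first $T_2$ rows of $O$ satisfy (5). When the condition fails, let $Q$ be the first $T_2$ rows of $I_{T_1}$.

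Write the population regression of $Y$ on $X$ as $Y=XB'+U$. The matrix $U$ is independent of $(X,X^*)$ and has $IIDN(0,\Sigma_U)$ rows. Define

$$Y^\dagger=X^*B'+QU .$$

This equals $QY$ when (5) holds. Given $(X,X^*)$, the matrix $Q$ is fixed and has orthonormal rows. Hence $QU$ has $IIDN(0,\Sigma_U)$ rows and is independent of $(X,X^*)$.

(a) Let $d_1,d_2$ be the lengths of the columns of $X$. Under the null, the two lengths and the two directions are mutually independent. The correlation $\hat\rho_{ij}$ depends only on the directions, while $X^*$ depends only on the lengths and the new randomisation. Thus $X^*$ is independent of $\hat\rho_{ij}$ and has the law of $T_2$ rows of $X$. The claim follows.

(b) The likelihood ratio of $X$, under correlation $\rho$ relative to correlation zero, is

$$
(1-\rho^2)^{-T_1/2}\exp\Big\{\frac{2\rho\hat\rho_{ij}d_1d_2-\rho^2(d_1^2+d_2^2)}{2(1-\rho^2)}\Big\}.
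$$

Consider the event on which $|\hat\rho_{ij}|\le C\sqrt{\ell/T}$ and $|d_k^2-T_1|\le\sqrt{T\ell}$ for $k=1,2$. It has probability $1-o(1)$, and it is a product set in $\hat\rho_{ij}$ and $(d_1,d_2)$. On it, replacing $d_1^2$, $d_2^2$ and $d_1d_2$ by $T_1$ changes the exponent by $O(\ell^{3/2}/\sqrt T)=o(1)$.

On this event the likelihood ratio is therefore $1+o(1)$ times a function of $\hat\rho_{ij}$ alone. Consequently, up to $o(1)$ in total variation, $(d_1,d_2)$ has its null law and is independent of $\hat\rho_{ij}$. To the same accuracy, $X^*$ has independent standard normal entries and is independent of $\hat\rho_{ij}$.

Writing $B=(b_i,b_j)$, this gives the stated approximation with

$$R+\Delta=BB'+\Sigma_U=R_{ij}(\rho)-\rho\,(b_ib_j'+b_jb_i').$$

Since

$$B=(r_i+\rho e_j,\;r_j+\rho e_i)\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}^{-1},$$

we have $\|b_i-r_i\|+\|b_j-r_j\|\le C|\rho|$, and (A.1) follows.

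Finally, $X'X-X^{*\prime}X^*=T_0I_2+O_p(\sqrt{T\ell})$. This is positive definite with probability $1-o(1)$, because $T_0/\sqrt{T\ell}\ge\sqrt{T/\ell^5}\to\infty$. ∎

**Proof of Lemma 5.** Note that $\ell/T_0\le\ell^3/T$. By Lemma 2, with probability $1-O(N^{-1})$ the pilot retains no null pair, and all its variances and correlations have error at most $C\sqrt{\ell^3/T}$. On this event every discarded non-zero correlation has size at most $C\sqrt{\ell^3/T}$, and so is weak for large $N$. Hence

$$
\|\tilde R-R\|_F^2\le\frac{Cs\ell^3}{T},\qquad\|M\circ R\|_F^2\le\frac{Cs_w\ell^3}{T},\qquad\|\Gamma-I_N\|^2\le C\ell^{-7},
$$

and $M$ has at most $N+2s$ zero entries.

The matrix $A^{-1}$ is the Frobenius projection of $\tilde R$ on the convex set of symmetric matrices with all eigenvalues at least $1/\ell$. This set contains $R$ for large $N$, so $\|A^{-1}-R\|_F\le\|\tilde R-R\|_F$. Using $\|A\|\le\ell$ and $A-\Omega=A(R-A^{-1})\Omega$, we obtain

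$$\|A-\Omega\|_F^2\le Cs\ell^5/T\le CN\ell^{-5}.$$

Now write

$$
G_{kl}-G^0_{kl}=\Gamma[M\circ(a_ka_l'-\omega_k\omega_l')]\Gamma+\Gamma[M\circ G^0_{kl}-G^0_{kl}]\Gamma+[\Gamma G^0_{kl}\Gamma-G^0_{kl}],
$$

and sum the squared Frobenius norm of each term over $k,l$.

- The first sum is at most $C\|A\otimes A-\Omega\otimes\Omega\|_F^2\le C\|A-\Omega\|_F^2(\|A\|_F+\|\Omega\|_F)^2\le CN^2\ell^{-5}$.
- In the second, each zero entry of $M$ contributes at most $C(K^4+1)$. The sum is at most $C(N+s)\le CN^2\ell^{-10}$.
- The third is at most $CN^2\|\Gamma-I_N\|^2\le CN^2\ell^{-7}$.

This proves (A.2). For (A.3), put $D=\Gamma[M\circ(R+\Delta)]\Gamma$. Then $\langle G_{kl},R+\Delta\rangle=(ADA-D)_{kl}$, and

$$\|ADA-D\|_F\le C\ell^2\big(\|M\circ R\|_F+\|\Delta\|_F\big).\qquad∎$$

**Proof of Lemma 6.** Let $m_{kl}$, $\sigma_{kl}$ and $Z_{kl}$ be the quantities of Lemma 1 for $G_{kl}$, with $Z_{kl}=0$ if $\sigma_{kl}=0$. Apply the last bound of that lemma with $\epsilon=1/\ell$. With probability at least $1-n\exp\{-T_2/(240\ell^2)\}\to1$, for all pairs,

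$$
|W_{kl}|\le\ell\sqrt T\,|m_{kl}|+(1-1/\ell)^{-1/2}|Z_{kl}|.\tag{A.4}
$$

By (A.3), at most $C\ell^{10}(s_w+1)$ pairs have $Tm_{kl}^2>\ell^{-3}$. For any other pair, and any integer $0\le b\le\lceil4\ell\rceil$, (A.4) shows that $W_{kl}^2\ge b$ implies $Z_{kl}^2\ge b-10$ when $N$ is large.

Since $\ell^{3/2}/\sqrt T\to0$, Lemma 1 gives $\Pr(Z_{kl}^2\ge b-10)\le C\exp(-b/2)$. Apply Markov's inequality and take a union bound over $b$. With probability $1-O(1/\ell)$, for every such $b$, at most $\ell^2n\exp(-b/2)$ pairs have $Z_{kl}^2\ge b-10$.

The result follows on taking $b=\min\{\lfloor W_{ij}^2\rfloor,\lceil4\ell\rceil\}$ and using $n\exp(-2\ell)\le1$. ∎

## Appendix B Proofs of the main results

Under Assumption 1, $c_p(N)^2=2\ln f+O(\ln\ell)$ and $\ln f\ge\delta\ell$. Hence

$$
\sqrt{2\ln f+O(\ln\ell)}=c_p(N)+o(1),\qquad c_p(N)\le3\sqrt\ell\ \text{ for large }N.\tag{B.1}
$$

**Proof of Theorem 1.** If $T\rho^2>25\ell$, the right side of (4) tends to one. Suppose therefore that $T\rho^2\le25\ell$. Define events $\mathcal A_{ij}$, not depending on $\rho$, as follows.

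- Under (2), let $\mathcal A_{ij}=\{(i,j)\in\hat S\}$.
- Under FWER control, let $\mathcal A_{ij}$ be the event that $\hat S\cap\mathcal H=\{(i,j)\}$.
- Under FDR control, let $\mathcal A_{ij}$ be the event that $(i,j)\in\hat S$ and $|\hat S\cap\mathcal H|\le\ell(s+1)+1$.

In all three cases,

$$\sum_{(i,j)\in\mathcal H}\Pr\nolimits_R(\mathcal A_{ij})\le3\ell n/f .$$

Under $R_{ij}(\rho)$, the probability that $(i,j)$ is selected while $\mathcal A_{ij}$ fails is zero in the first case and at most $p$ in the second. In the third it is at most $p(1+1/\ell)$, because the false discovery proportion then exceeds $\ell/(\ell+1)$.

Apply Lemma 3 with $\Sigma_0=R$, $u=e_i$, $v=e_j$ and $x=\ln f-2\ln\ell$. Then $\mathcal I=T\rho^2\gamma_{ij}$, and (B.1) gives

$$
\Pr\nolimits_{R_{ij}(\rho)}(\mathcal A_{ij})\le\Phi\big(\sqrt{T\gamma_{ij}}\,|\rho|-c_p(N)\big)+f\ell^{-2}\Pr\nolimits_R(\mathcal A_{ij})+o(1).
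$$

The middle term does not depend on $\rho$, and its sum over $\mathcal H$ is at most $3n/\ell$. ∎

**Proof of Theorem 2.** Condition on the pilot sample. Let $Z$ be a single independent $T_2\times N$ matrix with $IIDN(0,\Sigma)$ rows.

For a null pair, $1/\hat k_{ij}\le1/\operatorname{rk}_{ij}(Y^\dagger)$, whether or not the condition in Step 2 holds. By Lemma 4(a), $Y^\dagger$ has the law of $Z$ and is independent of the uniform variable $\hat p_{ij}$. Therefore

$$
\Pr\{(i,j)\in\hat S\}\le\frac{p}{2f}\Big(1+\frac{n}{h_n}E\frac1{\operatorname{rk}_{ij}(Z)}\Big).
$$

For every value of $Z$, and with or without ties, $\sum_{i<j}1/\operatorname{rk}_{ij}(Z)\le h_n$. Summing over the null pairs proves (2). Markov's inequality gives the FWER bound.

For the FDR version, let $V_b$ be the number of false discoveries in $\hat S_b$. By (2), $E(V_b)\le p2^b/J$. The false discovery proportion is at most $\sum_bV_b/2^b$, whose expectation is at most $p$. The form of the scores has not been used. ∎

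**Proof of Theorem 3.** Put $\zeta=\sqrt{T_1}\hat\rho_{ij}$. By Lemma 2(b), $\hat p_{ij}\le2\exp(-\zeta^2/2)$.

(a) By (6), the pair is selected whenever $|\zeta|\ge\sqrt{2\ln(4f/p)}=c_p(N)+o(1)$. If $T\rho_{ij}^2$ exceeds a sufficiently large multiple of $\ell$, this has probability $1-o(1)$ by Lemma 2(a). Otherwise use Lemma 2(c), noting that $\sqrt{T_1}\rho_{ij}=\sqrt T\rho_{ij}+o(1)$.

(b) Take $\rho\ge0$; the other case is the same with signs reversed. Put $\mu=\sqrt T\rho$ and $\nu=\sqrt{\gamma_{ij}-1}$. If $\mu^2>25\ell$ or $\nu^2\le1/\ell$, then (7) follows from (a). Suppose therefore that $\mu^2\le25\ell$ and $\nu^2>1/\ell$.

*The pilot sample.* The Kullback–Leibler divergence between the laws of the pilot under $R_{ij}(\rho)$ and $R$ is $O(T_0\rho^2)=o(1)$. The pilot is independent of $Y$, so at a cost of $o(1)$ we may draw it from $N(0,R)$.

Say that the pilot *suits* $(i,j)$ if (A.2) and (A.3) hold and

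$$
\|G_{ij}-G^0_{ij}\|_F\le\ell^{-2},\qquad T\langle G_{ij},R\rangle^2\le\ell^{-2}.\tag{B.2}
$$

When (A.2) and (A.3) hold, at most $CN^2/\ell+C\ell^9s_w=O(n/\ell)$ pairs violate (B.2). By Lemma 5, the probability that the pilot does not suit $(i,j)$ therefore averages to $o(1)$ over the pairs. This probability does not depend on $\rho$. It is thus enough to prove (7) conditionally on a pilot that suits $(i,j)$. By Lemma 4(b), we may also replace $QY$ by $Y^\circ$, which is independent of $\zeta$.

*The score of the pair.* Since $\omega_k'r_l$ equals one if $k=l$ and zero otherwise, and $(i,j)\in\mathcal H$,

$$
\langle G^0_{ij},e_ie_j'+e_je_i'\rangle=\nu^2,\qquad\langle G^0_{ij},r_ir_j'+r_jr_i'\rangle=0 .
$$

If $y\sim N(0,R)$ and $z=\Omega y$, then $y'G^0_{ij}y=z_iz_j-y_iy_j$. The two products have variances $\gamma_{ij}$ and $1$, and covariance $1$. Their difference therefore has variance $\nu^2$.

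Let $m$ and $\sigma$ be the mean and standard deviation of $y'G_{ij}y$ under $N(0,R+\Delta)$. By (A.1), (B.2), the variance formula of Lemma 1, and $\rho=O(\ell^{-9/2})$,

$$
\sqrt T\,m=\mu\nu^2+O(\ell^{-1}),\qquad\sigma=\nu+O(\ell^{-2}).
$$

By the fourth moment bound of Lemma 1, the squared denominator of $W_{ij}$, divided by $T_2$, is

$$
\ell^{-2}+(\sigma^2+m^2)\big[1+O_p(T^{-1/2})\big]=\nu^2+O_p(\ell^{-2})=\nu^2\big[1+O_p(\ell^{-1})\big].
$$

Now $\mu\nu=O(\sqrt\ell)$, $\nu>\ell^{-1/2}$ and $T_2/T=1+O(\ell^{-2})$. Lemma 1 therefore gives $W_{ij}-\mu\nu\to_dN(0,1)$. Independently, $\zeta-\mu\to_dN(0,1)$. Since $1+\nu^2=\gamma_{ij}$,

$$
\frac{\zeta+\nu W_{ij}}{\sqrt{\gamma_{ij}}}-\mu\sqrt{\gamma_{ij}}\to_dN(0,1).\tag{B.3}
$$

*The selection rule.* By (6), Lemma 6 and $h_n\le3\ell$, outside an event of probability $o(1)$ the pair is selected whenever

$$
C\ell^{11}\exp(-\zeta^2/2)\Big[\exp(-W_{ij}^2/2)+\frac{s_w+1}{n}\Big]\le\frac pf .
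$$

For large $N$, this is implied by the two conditions

$$
\zeta^2+W_{ij}^2\ge2\ln f+24\ln\ell,\qquad\zeta\ge c_w .
$$

By the Cauchy–Schwarz inequality, $(\zeta^2+W_{ij}^2)^{1/2}\ge(\zeta+\nu W_{ij})/\sqrt{\gamma_{ij}}$. Hence, by (B.1) and (B.3), the first condition has probability at least $\Phi(\mu\sqrt{\gamma_{ij}}-c_p(N))-o(1)$. The second fails with probability $\Phi(c_w-\mu)+o(1)$. This proves (7).

Suppose now that $f_w=N^{o(1)}$, so that $c_w=o(\sqrt\ell)$. If $\mu\sqrt{\gamma_{ij}}\ge c_p(N)/2$, then $\mu-c_w\to\infty$ because $\gamma_{ij}$ is bounded, and the second term of (7) vanishes. Otherwise the envelope is itself $o(1)$. This gives the lower bound in (8). Theorems 1 and 2 give the upper bound.

(c) By Lemma 2, with probability $1-o(1)$ the set $\hat S_0$ contains every non-zero pair of $R$ that is not weak. There are at least $s/2$ such pairs. The sets $\hat S_b$ increase with $b$, so on this event the reported set contains $\hat S_b$ for the $b$ with $s/4<2^b\le s/2$.

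For that $b$, the factor $f=Jn/2^b$ satisfies Assumption 1. It also has $f_w\le4J$ and $c_p(N)=\sqrt{2\ln(n/s)}+o(1)$. Apply (8). ∎

**Proof of Theorem 4.** Let $R_0$ be block diagonal, with $2\times2$ blocks that have unit diagonal and off-diagonal entry $a$. In this proof $r_i$ denotes a column of $R_0$. For a pair $d=(i,j)$ whose units lie in different blocks, put

$$\Delta_d=\rho\,(e_ie_j'+e_je_i'-r_ir_j'-r_jr_i').$$

This matrix is zero on the diagonal and at $d$, and is non-zero at exactly three pairs.

Call a set $\mathcal D$ of pairs *separated* if its $2|\mathcal D|$ units lie in distinct blocks, and put $R_{\mathcal D}=R_0+\sum_{d\in\mathcal D}\Delta_d$. The summands act on disjoint sets of units, so $\|R_{\mathcal D}-R_0\|=O(|\rho|)$. When $|\mathcal D|=k$, the matrix $R_{\mathcal D}$ therefore satisfies Assumption 2 and has the stated $s_w$ and $\gamma_{ij}$.

Draw a separated set of $k+1$ pairs uniformly. Choose one member $d=(i,j)$ at random and call the rest $\mathcal D$. All $k+1$ pairs are null under $R_{\mathcal D\cup\{d\}}$, so (2) gives

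$$
E\Pr\nolimits_{R_{\mathcal D\cup\{d\}}}(d\in\hat S)\le\frac{pn}{f\,(k+1)} .
$$

The alternative at $d$ to $R_{\mathcal D}$ is

$$
R_{\mathcal D}+\rho\,(e_ie_j'+e_je_i')=R_{\mathcal D\cup\{d\}}+\rho\,(r_ir_j'+r_jr_i').
$$

Apply Lemma 3 with $\Sigma_0=R_{\mathcal D\cup\{d\}}$, $u=r_i$, $v=r_j$ and $x=\ln(fk/n)-\ln\ell$. Since $\|\Sigma_0^{-1}-R_0^{-1}\|=O(|\rho|)$, we have $\sqrt{\mathcal I}=\sqrt T|\rho|+o(1)$. Also $\sqrt{2x}=c_w+o(1)$. The power, averaged over $(\mathcal D,d)$, is therefore at most $\Phi(\sqrt T|\rho|-c_w)+o(1)$.

For some $\mathcal D$, the same bound holds for the conditional average over $d$. Given $\mathcal D$, the pair $d$ is uniform on all but $O(kN)=o(n)$ of the pairs. Take $R=R_{\mathcal D}$. ∎

**Proof of Corollary 1.** Let $v_i$ be column $i$ of $R$ without its diagonal entry, and let $R_{-i}$ be $R$ without row and column $i$. Then

$$\omega_{ii}=\big(1-v_i'R_{-i}^{-1}v_i\big)^{-1}\ge1+\|v_i\|^2/K .$$

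Consequently,

$$
n^{-1}\sum_{i<j}(\gamma_{ij}-1)\ge\frac{2\|R-I_N\|_F^2}{KN}.
$$

In the other direction, $\|\Omega-I_N\|_F\le K\|R-I_N\|_F$. Since the $\gamma_{ij}$ are bounded and $s=o(n)$, these two inequalities prove the equivalence.

If the ratio is bounded away from zero, there is an $\epsilon>0$ such that $\gamma_{ij}\ge1+\epsilon$ for at least a fraction $\epsilon$ of the pairs. For these pairs take $\sqrt T\rho=(1+\epsilon)^{-1/4}c_p(N)$, and compare (3) with (8). ∎

**Proof of Corollary 2.** Choose one of the $k$ pairs at random and condition on the others. Let $R^*$ be $R$ with those other correlations inserted. Then $\|R^*-R\|\le\ell|\rho|=O(\ell^{-7/2})$. Hence $R^*$ satisfies Assumption 2 with $2K$ in place of $K$, and has at most $s_w+k-1$ weak pairs. Replacing $R$ by $R^*$ changes each $\sqrt{T\gamma_{ij}}|\rho|$ by $o(1)$.

At most $2k/\lfloor\ell\rfloor=o(N)$ units have reached the limit on appearances. The chosen pair is therefore conditionally uniform on all but $o(n)$ of the null pairs of $R^*$. Theorem 1(a) and (8) hold along every sequence of such matrices $R^*$, and so uniformly over them. Averaging gives both claims. ∎

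## References

Anderson, T. W. (1973). Asymptotically efficient estimation of covariance matrices with linear structure. *Annals of Statistics* 1, 135–141.

Bailey, N., Pesaran, M. H. and Smith, L. V. (2019). A multiple testing approach to the regularisation of large sample correlation matrices. *Journal of Econometrics* 208, 507–534.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Annals of Statistics* 29, 1165–1188.

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Annals of Statistics* 36, 2577–2604.

Bourgon, R., Gentleman, R. and Huber, W. (2010). Independent filtering increases detection power for high-throughput experiments. *Proceedings of the National Academy of Sciences* 107, 9546–9551.

Cai, T. T. and Liu, W. (2011). Adaptive thresholding for sparse covariance matrix estimation. *Journal of the American Statistical Association* 106, 672–684.

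Cai, T. T. and Liu, W. (2016). Large-scale multiple testing of correlations. *Journal of the American Statistical Association* 111, 229–240.

Cai, T. T., Liu, W. and Xia, Y. (2014). Two-sample test of high dimensional means under dependence. *Journal of the Royal Statistical Society B* 76, 349–372.

Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Annals of Statistics* 40, 2389–2420.

Chaudhuri, S., Drton, M. and Richardson, T. S. (2007). Estimation of a covariance matrix with zeros. *Biometrika* 94, 199–216.

Cohen, A., Sackrowitz, H. B. and Xu, M. (2009). A new multiple testing method in the dependent case. *Annals of Statistics* 37, 1518–1544.

Drton, M. and Perlman, M. D. (2007). Multiple testing and error control in Gaussian graphical model selection. *Statistical Science* 22, 430–449.

El Karoui, N. (2008). Operator norm consistent estimation of large-dimensional sparse covariance matrices. *Annals of Statistics* 36, 2717–2756.

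Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Annals of Statistics* 50, 3091–3118.

Genovese, C. R., Roeder, K. and Wasserman, L. (2006). False discovery control with p-value weighting. *Biometrika* 93, 509–524.

Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Annals of Statistics* 38, 1686–1732.

Jin, J., Zhang, C.-H. and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. *Journal of Machine Learning Research* 15, 2723–2772.

Kropf, S. and Läuter, J. (2002). Multiple tests for different sets of variables using a data-driven ordering of hypotheses, with an application to gene expression data. *Biometrical Journal* 44, 789–800.

Langsrud, Ø. (2005). Rotation tests. *Statistics and Computing* 15, 53–60.

Luger, R. (2024). Regularizing stock return covariance matrices via multiple testing of correlations. arXiv:2407.09696.

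Neufeld, A., Dharamshi, A., Gao, L. L. and Witten, D. (2024). Data thinning for convolution-closed distributions. *Journal of Machine Learning Research* 25.
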